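\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,mdframed}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newmdtheoremenv{theo}{Theorem}[section]
\newmdtheoremenv{coro}[theo]{Corollary}
\newmdtheoremenv{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theo]{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Lb}{\overline{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tot}{\mathsf{h}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ramp}{\operatorname{ramp}}
\newcommand{\head}[1]{\vspace{0.1in}\noindent\textbf{#1}}

\begin{document}

\title{\bf The Cost of Layer-wise Smoothness in\\ Federated Learning with Client Sampling}
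\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The analysis of Fed-LAMB assigns a smoothness constant $L_\ell$ to each layer of the local losses and bounds the heterogeneity of the local gradients by $G$. We ask how many communication rounds any algorithm needs when the losses are smooth in each layer separately and only $s$ of the $n$ clients take part in a round. Let $\Lb=\sum_\ell L_\ell$ and let $\Delta$ be the initial optimality gap. We show that the optimal number of rounds for reaching an $\eps$-stationary point is
\[
\Theta\left(\frac{\Lb\Delta}{\eps^2}\left(1+\frac{\min\{n,\ \sqrt n\,\log(G/\eps)\}}{s}\right)\right).
\]
This holds in high dimension when $\eps\lesssim G/n$ and $\eps^2\lesssim\Lb\Delta/\sqrt n$, no layer carries more than two thirds of $\Lb$, the gradient bound is at least $G+(\Lb\Delta)^{1/2}$, and local gradients are exact or computed from large batches. The lower bound covers every randomized algorithm with any fixed number of local steps. For jointly smooth losses the optimal factor is known to be $\sqrt n$. Under layer-wise smoothness that factor is unattainable, and as $\eps\to0$ client sampling saves no more than a constant factor of the total communication.
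\end{abstract}

\section{Introduction}\label{sec:intro}

In federated learning (FL), a server trains a model with the help of clients that keep their data to themselves \citep{mcmahan}. The goal is to solve
\begin{equation}\label{eq:opt}
\min_\theta\ f(\theta):=\frac1n\sum_{i=1}^n f_i(\theta),\qquad \theta=(\theta^1,\dots,\theta^{\tot}),
\end{equation}
where $f_i$ is the nonconvex loss of client $i$ and $\theta^\ell$ holds the weights of layer $\ell$. In each round the server contacts a cohort of at most $s$ clients, each of which may take many local steps. We count the rounds needed to find $\hat\theta$ with $\EE\|\nabla f(\hat\theta)\|^2\le\eps^2$.

\citet{karimi} proposed Fed-LAMB and Mime-LAMB, which sample a cohort and run the layer-wise optimizer LAMB \citep{you} on each sampled client. Their assumptions follow the structure of the network. Every layer has its own smoothness constant $L_\ell$, the gradients are bounded, and the heterogeneity is at most $G$. They state a rate of order $R^{-1/2}$ for the squared gradient norm after $R$ rounds, with smoothness entering through $\Lb=\sum_\ell L_\ell$. How far can any algorithm improve on this?

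There is a natural guess. If every $f_i$ is $L$-smooth in all layers jointly, variance reduction needs $O(L\Delta/\eps^2)$ steps and, on average, only $O(\sqrt n)$ clients per step \citep{spider,page}. This is optimal \citep{peng}. One would expect the same answer under layer-wise smoothness, with $\Lb$ in place of $L$.

In this paper we show that the guess is false, and we find the correct answer. Layer-wise smoothness does not limit how fast the gradient of one layer changes when another layer moves. The heterogeneity bound restores this control only up to a logarithm, and no algorithm can avoid paying that logarithm. \textbf{Our contributions} are the following.

\begin{itemize}
\item We prove that every randomized algorithm needs
\[
\Omega\left(\frac{\Lb\Delta}{\eps^2}\Big(1+\frac1s\min\Big\{n,\ \sqrt n\log\frac{G}{\sqrt n\,\eps}\Big\}\Big)\right)
\]
rounds, even with exact gradients and any fixed number of local steps (Theorem~\ref{th:lower}). We assume $n\ge2$, wide layers, $\max_\ell L_\ell\le\frac23\Lb$, a gradient bound of at least $G+(\Lb\Delta)^{1/2}$, $\eps\lesssim G/\sqrt n$ and $\eps^2\lesssim\Lb\Delta/\sqrt n$.

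\item We show that a variance-reduced method that updates one layer at a time matches this bound up to an absolute constant, when moreover $\eps\lesssim G/n$ and the local batches are large enough (Theorem~\ref{th:upper} and Corollary~\ref{coro:main}).

\item In the same regime, once $\eps\le Ge^{-\sqrt n}$, the optimal number of rounds is $\Theta(n\Lb\Delta/(s\eps^2))$. Contacting every client before every step is then optimal. For $s\le\sqrt n$ this is slower than the jointly smooth rate by a factor of order $\sqrt n$.
\end{itemize}

\section{Background and Related Work}\label{sec:related}

We review the three lines of work that bear on the result, and then credit the tools used in the proofs.

\head{Variance reduction.}
The recursive gradient estimator of \citet{sarah} gives SPIDER \citep{spider} and PAGE \citep{page} the complexity $O(n+\sqrt nL\Delta/\eps^2)$ for nonconvex finite sums. Matching lower bounds were first proved under mean-squared smoothness \citep{spider,zhougu}. The work closest to ours is that of \citet{peng}, who prove $\Omega(n+\sqrt nL\Delta/\eps^2)$ for randomized algorithms when each component is jointly $L$-smooth. A jointly smooth function is smooth in each layer. To our knowledge, their $\sqrt n$ is therefore the strongest dependence on $n$ previously known for the $\eps^{-2}$ term in our setting.

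\head{Layer-wise smoothness.}
Smoothness in each block of variables is the standard assumption for randomized coordinate descent \citep{nesterov}. For convex functions it implies joint smoothness with constant $\Lb$. For nonconvex functions it does not: $a\,\theta^1\theta^2$ is linear in each layer however large $a$ is. \citet{cai} combine block updates with variance reduction and obtain a $\sqrt n$ rate. Besides block smoothness of the components (their Assumption~6), they assume a Lipschitz condition across blocks (their Assumption~7). Our lower bound shows that block smoothness of the components is not enough for such a rate, even when their average is jointly smooth.

\head{Federated learning.}
Fed-LAMB and Mime-LAMB build on Fed-AMS \citep{chen} and Mime \citep{mime}. Lower bounds on rounds for nonconvex FL were given by \citet{fedpd} and \citet{patel}, for jointly smooth losses and for linear-span or zero-respecting algorithms. For upper bounds with client sampling we refer to \citet{jiang} and their comparison table. Their $\sqrt n$ rate assumes that the maps $\nabla f_i-\nabla f$ are jointly Lipschitz in mean square.

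\head{Techniques.}
Chains with flat gates, and the comparison of a run with a truncated run, follow \citet{carmon} and \citet{arjevani}. \citet{peng} spread a hidden direction over all components, so that each has correlation $n^{-1/2}$ with it, and we do the same. We use Gaussian conditioning as in \citet{bayati}. Two classical facts explain the logarithm. Bounded pure second derivatives do not bound the mixed one \citep{deleeuw}, as $xy\log(x^2+y^2)$ shows. A bounded function with second differences $O(t)$ has first differences $O(t\log(1/t))$ \citep{zygmund}. The new step is a chain in which the clients differ only by a slowly truncated bilinear form between layers, and in which the inputs of that form return to zero after every link.

\section{Federated Learning with Sampled Clients}\label{sec:model}

\noindent\textbf{Notations.}
We write $[n]=\{1,\dots,n\}$. Layer $\ell\in[\tot]$ has $p_\ell$ parameters, and $\nabla_\ell$ is the gradient with respect to $\theta^\ell$. Norms are Euclidean for vectors and spectral for matrices, and $\log$ is the natural logarithm. The initial point is $0$.

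\head{Algorithms.}
An \emph{$(R,s,T)$-algorithm} has a random seed and runs for $R$ rounds. In each round it chooses at most $s$ clients, as any function of the seed and of all answers from earlier rounds. Each chosen client then makes at most $T$ adaptive queries to its own gradient oracle. A query may be any function of the seed, all answers from earlier rounds, and that client's answers in the current round. The output $\hat\theta$ is any function of the seed and all answers. All these functions are measurable and may depend on the constants in the assumptions below.

In the lower bound, a query by client $i$ at $\theta$ returns $f_i(\theta)$ and $\nabla f_i(\theta)$ exactly. Messages and memory are unlimited. The class thus contains Fed-SGD, Fed-AMS, Fed-LAMB and Mime-LAMB with any tuning. Averaging the squared gradient norm over rounds, as \citet{karimi} do, amounts to returning a uniformly chosen iterate.

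\head{A matching method.}
Algorithm~\ref{alg} combines the estimator of \citet{sarah} with the block sampling of \citet{nesterov}. It moves one layer at a time, because layer-wise smoothness gives a descent inequality for such moves. Each occurrence of $\hat g_i(\theta)$ is the mean of $T_0$ fresh stochastic gradients of $f_i$ at $\theta$. A step that needs $b$ clients is spread over $\lceil b/s\rceil$ rounds.

\begin{algorithm}[h]
\caption{Variance reduction, one layer at a time}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input}: number of steps $K$, period $P$, client batch $b$, local batch $T_0$. Set $\theta_0=0$.
\For{$k=0$ to $K-1$}
\If{$P$ divides $k$}
\State $v_k=\frac1n\sum_{i=1}^n\hat g_i(\theta_k)$
\Else
\State Draw a uniform set $D$ of $b$ distinct clients
\State $v_k=v_{k-1}+\frac1b\sum_{i\in D}\big(\hat g_i(\theta_k)-\hat g_i(\theta_{k-1})\big)$
\EndIf
\State Draw a layer $\ell$ with probability $L_\ell/\Lb$
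\State Set $\theta_{k+1}^\ell=\theta_k^\ell-v_k^\ell/L_\ell$ and keep the other layers
\EndFor
\State \textbf{Output}: $\hat\theta=\theta_k$ for a uniform $k\in\{0,\dots,K-1\}$
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}\label{sec:theory}

Table~\ref{tab} lists the quantities that appear in the results.

\begin{table}[h]
\centering
\begin{tabular}{rl}
\toprule
$R,\ T$ & Rounds, and queries per chosen client per round\\
$n,\ s$ & Clients in total, and clients per round ($1\le s\le n$)\\
$L_\ell,\ \Lb$ & Smoothness of layer $\ell$, and its sum over the $\tot$ layers\\
$M,\ \sigma,\ G$ & Bounds on the gradients, the local noise and the heterogeneity\\
$\Delta,\ \eps$ & Bound on $f(0)-\inf f$, and target accuracy\\
\bottomrule
\end{tabular}
\caption{Notation.}\label{tab}
\end{table}

\begin{assumption}[Layer-wise smoothness]\label{ass:smooth}
Each $f_i$ is continuously differentiable. There are $L_\ell>0$ such that $\|\nabla_\ell f_i(\theta)-\nabla_\ell f_i(\vartheta)\|\le L_\ell\|\theta^\ell-\vartheta^\ell\|$ whenever $\theta$ and $\vartheta$ agree outside layer $\ell$.
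\end{assumption}

\begin{assumption}[Gradient oracle]\label{ass:grad}
Given the past, a query by client $i$ at $\theta$ returns $g$ with $\EE g=\nabla f_i(\theta)$ and $\|g\|\le M$.
\end{assumption}

\begin{assumption}[Noise and heterogeneity]\label{ass:var}
Given the past, $\EE\|g-\nabla f_i(\theta)\|^2\le\sigma^2$. For all $\theta$, $\frac1n\sum_i\|\nabla f_i(\theta)-\nabla f(\theta)\|^2\le G^2$.
\end{assumption}

We call an instance \emph{admissible} if it satisfies these assumptions and $f(0)-\inf f\le\Delta$. They correspond to the three assumptions that \citet{karimi} place on the problem, with $\sigma^2$ now denoting the variance summed over coordinates. That paper writes its smoothness condition with $f_i$ regarded as a function of $\theta^\ell$. We read it in the usual block sense, with the other layers frozen. If one instead bounds the change of the full gradient, the losses are jointly smooth and the known $\sqrt n$ upper bounds apply.

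Our main result is the lower bound.

\begin{theo}\label{th:lower}
There is an absolute constant $c\in(0,1)$ with the following property. Let $n\ge2$, $T\ge1$, and suppose that
\begin{equation}\label{eq:cond}
\max_\ell L_\ell\le\tfrac23\Lb,\qquad M\ge G+\sqrt{\Lb\Delta},\qquad 0<\eps\le\frac{cG}{\sqrt n},\qquad \eps^2\le\frac{c\Lb\Delta}{\sqrt n}.
\end{equation}
Suppose also that every $p_\ell$ exceeds a fixed polynomial in $n$, $T$ and $\Lb\Delta/\eps^2$. Then for every $(R,s,T)$-algorithm with
\begin{equation}\label{eq:lower}
R\le c\,\frac{\Lb\Delta}{\eps^2}\left(1+\frac1s\min\Big\{n,\ \sqrt n\,\log\frac{G}{\sqrt n\,\eps}\Big\}\right)
\end{equation}
there is an admissible instance with exact oracles on which $\EE\|\nabla f(\hat\theta)\|^2>\eps^2$. The global loss $f$ of this instance is jointly $\Lb$-smooth.
\end{theo}

The upper bound needs none of the conditions in \eqref{eq:cond}.

\begin{theo}\label{th:upper}
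Let $0<\eps\le G$ and $J=\lceil\log_2(6G/\eps)\rceil$. Run Algorithm~\ref{alg} with
\[
K=\Big\lceil\frac{4\Lb\Delta}{\eps^2}\Big\rceil,\quad b=\min\{n,\lceil\sqrt nJ\rceil\},\quad P=1+\Big\lfloor\frac{b}{32J^2}\Big\rfloor,\quad T_0=1+\Big\lfloor\frac{9\sigma^2}{\eps^2}\Big\rfloor .
\]
On every admissible instance, $\EE\|\nabla f(\hat\theta)\|^2\le\eps^2$. The method is an $(R,s,2T_0)$-algorithm with $R\le 2n/s+K(1+65b/s)$.
\end{theo}

Let $R^\star$ be the least $R$ such that, for all layer sizes, some $(R,s,T)$-algorithm achieves $\EE\|\nabla f(\hat\theta)\|^2\le\eps^2$ on every admissible instance.

\begin{coro}\label{coro:main}
Assume $n\ge2$, \eqref{eq:cond}, $\eps\le cG/n$ and $T\ge2+18\sigma^2/\eps^2$. Then, with absolute constants,
\begin{equation}\label{eq:rate}
R^\star=\Theta\left(\frac{\Lb\Delta}{\eps^2}\Big(1+\frac{\min\{n,\ \sqrt n\log(G/\eps)\}}{s}\Big)\right).
\end{equation}
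If also $\eps\le Ge^{-\sqrt n}$, then $R^\star=\Theta\big(n\Lb\Delta/(s\eps^2)\big)$.
\end{coro}

Indeed, $\eps\le G/n$ gives $\log(G/(\sqrt n\eps))\ge\frac12\log(G/\eps)$, and the last condition in \eqref{eq:cond} absorbs the term $2n/s$. We now compare these bounds with earlier ones.

\head{Fed-LAMB bound in \citet{karimi}:}
The leading term stated there is $\sqrt{p/(n\tot R)}$, where $p=\sum_\ell p_\ell$. Fix the constants as in Corollary~\ref{coro:main}, take exact gradients, and let $R$ grow. The best possible dimension-free guarantee is then $\Theta(n\Lb\Delta/(sR))$. So the exponent of $R$ can be improved from $1/2$ to $1$, and no further. The optimal guarantee depends on $n$ only through the participation rate $s/n$, and it grows linearly in the depth when all $L_\ell$ are equal. We do not use the theorem of \citet{karimi}.

\head{Finite-sum bound in \citet{peng}:}
The case $s=T=1$ is the incremental first-order oracle model. There, Theorem~\ref{th:lower} replaces the factor $\sqrt n$ by $\min\{n,\sqrt n\log(G/(\sqrt n\eps))\}$. No construction with jointly smooth components can do this, because PAGE would solve it faster. If no bounds $G$ and $M$ are imposed, we may take them as large as we like in the theorem, and the factor is $n$.

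\head{Linear speedup:}
By \eqref{eq:rate}, the number of rounds falls like $1/s$ until $s$ reaches $\min\{n,\sqrt n\log(G/\eps)\}$. Under joint smoothness, cohorts of size $\sqrt n$ already achieve $O(L\Delta/\eps^2)$ rounds. Under layer-wise smoothness, achieving $O(\Lb\Delta/\eps^2)$ rounds for all small $\eps$ requires a constant fraction of the clients in each round.

\head{Scope:}
Some balance between the $L_\ell$ is necessary, since a single layer is the jointly smooth case. For $cG/n<\eps\le cG/\sqrt n$, our two bounds may differ by a factor $O(\log n)$. We do not determine the optimal dependence on $\sigma$ when $T\ll\sigma^2/\eps^2$. The hard instance is a worst case for the assumptions, and is not claimed to be the loss of a standard network.

\section{The Hard Instance}\label{sec:instance}

The instance is a chain of $N$ stages. Stage $k$ has a \emph{question} $y_k$, an \emph{answer} $x_k$ and a \emph{switch} $z_k$, all in $\RR^d$. The questions lie in one group of layers, and the answers and switches lie in another.

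When stage $k$ is active, the loss pulls $y_k$ along a random direction $q_k$. A bilinear term then pulls $x_k$ along $A_kq_k$, where $A_k$ is a normalized sum of random matrices held by different clients. A correct answer turns the switch on, which releases $x_k$ and $y_k$ and activates the next stage. To find the answer, an algorithm must contact more than half of the clients after it has learned $q_k$.

A bilinear term costs nothing in Assumption~\ref{ass:smooth}. It must be cut off to satisfy Assumption~\ref{ass:var}, and a cutoff spread over $J$ scales costs only a fraction $1/J$ of its strength. Since finished stages release their questions and answers, the cutoff can start at a radius that does not depend on $N$.

\subsection{Construction}

Fix integers $N\ge2$, $d\ge1$, $2\le m\le n$, and a real $J\in[1,\sqrt m]$. Write $w=(x,y,z)\in(\RR^{Nd})^3$ and $\xi=(x,y)$.

\head{Random data.}
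Split the clients into $m$ \emph{types}, with $n_j\ge\lfloor n/m\rfloor$ clients of type $j$. Put $\omega_j=n/(mn_j)\le2$. The main case is $m=n$. For $j\in[m]$ and $k\in[N]$, let $S_{j,k}$ be a $d\times d$ matrix with independent $\mathcal N(0,1/d)$ entries, and let $q_k$ be a uniform unit vector. All of these are independent. Set
\[
A_k=\frac1{\sqrt m}\sum_{j=1}^mS_{j,k},\qquad u_k=\frac{A_kq_k}{\|A_kq_k\|}.
\]
Let $\mathcal E$ be the event that, for all $j$, $k$ and $I\subseteq[m]$,
\begin{equation}\label{eq:event}
\|S_{j,k}\|\le3,\qquad\|A_k\|\le3,\qquad 0.9\,|I|\le\Big\|\sum_{j\in I}S_{j,k}q_k\Big\|^2\le1.1\,|I|.
\end{equation}

\head{Readouts.}
For a unit vector $u$, write $v_\perp=v-\ip uvu$ and define
\[
\varphi_u(v)=\ip uv+1-\sqrt{1+4\|v_\perp\|^2}.
\]
The chain acts on the scalars $X_k=\varphi_{u_k}(x_k)$, $Y_k=\ip{q_k}{y_k}$ and $Z_k=\varphi_{u_k}(z_k)$.

\head{The chain.}
Fix a $C^\infty$ function $\zeta$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $0\le\zeta'\le2$. For $\alpha<\beta$ let
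\[
\ramp_{\alpha,\beta}(t)=\int_{-\infty}^t\zeta(v-\alpha+1)\,\zeta(\beta+1-v)\,dv .
\]
This function vanishes for $t\le\alpha-1$ and is at most $\beta-\alpha+2$. Its slope lies in $[0,1]$ and equals $1$ on $[\alpha,\beta]$. Put
\[
\tau=4\ramp_{-1,2},\qquad \nu=96\ramp_{-400,400},\qquad \Phi=(4+2\sup\nu+2\sup\tau)\ramp_{2,3}.
\]
For $k\in[N]$ let $\Gamma_k=\zeta(Z_k-2)$, $\Psi_k=\zeta(X_k-1)$ and $E_k=\nu(Y_k)+\Psi_k\tau(Z_k)$. With $\Gamma_0=1$ and $\Gamma_{N+1}=0$, define
\begin{equation}\label{eq:H}
H=\sum_{k=1}^N\Big[\Phi(Z_k)+\Gamma_{k+1}\,\tau(Z_k)+\Gamma_{k-1}(1-\Gamma_k)\,E_k\Big].
\end{equation}
The first term keeps a switch from resting halfway. The second forces the switches that are on to form a prefix. The third drives the active stage.

\head{The losses.}
Let $r=400e^J$ and
\[
\chi(\xi)=1-\zeta\Big(\frac1J\log\frac{\|\xi\|}{400}\Big),\qquad \chi(0)=1 .
\]
Thus $\chi=1$ for $\|\xi\|\le400$ and $\chi=0$ for $\|\xi\|\ge r$. Let $\varrho_a$ be the Huber function, equal to $\|v\|^2/2$ for $\|v\|\le a$ and to $a\|v\|-a^2/2$ otherwise. The derivatives $\partial H/\partial Z_k$ are bounded uniformly in $N$ and $k$, so we can fix an absolute constant $\kappa\ge1+\sqrt5\sup|\partial H/\partial Z_k|$. A client $i$ of type $j$ has the loss
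\begin{equation}\label{eq:Fi}
F_i(w)=\varrho_{\kappa\sqrt N}(z)+\varrho_r(\xi)-H-\frac{\omega_j\sqrt m}{12}\,\chi(\xi)\sum_{k=1}^N\ip{x_k}{S_{j,k}y_k}.
\end{equation}
The average over the $n$ clients is
\begin{equation}\label{eq:F}
F(w)=\varrho_{\kappa\sqrt N}(z)+\varrho_r(\xi)-H-\frac1{12}\,\chi(\xi)\sum_{k=1}^N\ip{x_k}{A_ky_k}.
\end{equation}

\subsection{Properties}

Theorem~\ref{th:lower} follows by rescaling from the next three lemmas. All proofs are in Appendix~\ref{app}.

\begin{lem}\label{lem:reg}
There is an absolute constant $C_1\ge1$ such that the following hold on $\mathcal E$.
\begin{enumerate}
\item[(i)] $F_i$ is $(C_1\sqrt m/J)$-smooth in $(x,z)$ for fixed $y$, and in $y$ for fixed $(x,z)$.
\item[(ii)] $F$ is jointly $C_1$-smooth, and $F(0)-\inf F\le C_1N$.
\item[(iii)] Everywhere, $\|\nabla F_i-\nabla F\|\le C_1\sqrt m\,e^J$ and $\|\nabla F_i\|\le C_1(\sqrt N+\sqrt m\,e^J)$.
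\end{enumerate}
\end{lem}

\begin{lem}\label{lem:land}
On $\mathcal E$, every $w$ with $\|\nabla F(w)\|\le1/4$ has $Z_N>3$.
\end{lem}

\begin{lem}\label{lem:hide}
Let $P=\lceil\lfloor m/2\rfloor/s\rceil$, and let $d$ exceed a fixed polynomial in $n$, $N$ and $T$. Run any $(R,s,T)$-algorithm with $R\le(N-1)P$ on the losses $F_i$, with exact values and gradients. With probability at least $1/2$, the event $\mathcal E$ holds and the output has $Z_N<1$.
\end{lem}

\section{Conclusion}\label{sec:conclusion}

We have determined the optimal number of rounds for FL with client sampling under layer-wise smoothness and bounded heterogeneity, for small $\eps$, wide and balanced layers, and accurate local gradients. The factor $\sqrt n$ of the jointly smooth theory becomes $\min\{n,\sqrt n\log(G/\eps)\}$. Local steps, adaptive learning rates and the choice of clients cannot reduce it in the worst case. A better guarantee needs a further assumption, such as one on how the layers interact within the local losses. Joint smoothness of the global loss is not enough.

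\clearpage
\appendix

\section{Theoretical Analysis}\label{app}

Throughout, $C$ denotes an absolute constant that may change from line to line.

\subsection{Intermediary Lemmas}

We begin with three facts about the readout.

\begin{lem}\label{lem:read}
Let $u$ be a unit vector.
\begin{enumerate}
\item[(a)] $\|\nabla\varphi_u\|\le\sqrt5$, $\|\nabla^2\varphi_u\|\le4$, and $\varphi_u(v)\ge\ip uv-2\|v_\perp\|$.
\item[(b)] If $\ip uv\le\frac2{\sqrt5}\|v\|$, then $\varphi_u(v)<1$.
\item[(c)] If $v=\mu\nabla\varphi_u(v)+au+e$ with $\mu\ge0$, then $\ip uv\ge\mu+a-\|e\|$ and $\|v_\perp\|\le\|e\|$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $\nabla\varphi_u(v)=u-4v_\perp/\sqrt{1+4\|v_\perp\|^2}$. Part (a) follows by differentiating once more, and from $\sqrt{1+4t^2}\le1+2t$ for $t\ge0$. The hypothesis of (b) gives $\ip uv\le2\|v_\perp\|<\sqrt{1+4\|v_\perp\|^2}$. For (c), the component of the equation along $u$ is $\ip uv=\mu+a+\ip ue$. The orthogonal component is $\big(1+4\mu/\sqrt{1+4\|v_\perp\|^2}\big)v_\perp=e_\perp$.
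\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
\emph{The common part.} Each summand of \eqref{eq:H} depends on at most five of the scalars $X_k,Y_k,Z_k$. It is nonnegative, and it is bounded by $C$ together with its first and second derivatives. Each scalar occurs in at most three summands. Hence $0\le H\le CN$, and in these scalars every partial derivative of $H$ and the norm of its Hessian are at most $C$.

The scalars depend on disjoint blocks of $w$. By the chain rule and Lemma~\ref{lem:read}(a), $\|\nabla_wH\|\le C\sqrt N$ and $\|\nabla_w^2H\|\le C$. The gradient of $\varrho_a$ is the projection onto the ball of radius $a$. So the first three terms of \eqref{eq:Fi} form a jointly $C$-smooth function whose gradient has norm at most $C(\sqrt N+e^J)$.

\emph{The bilinear part.} Let $B(\xi)=\sum_k\ip{x_k}{W_ky_k}$, where the $W_k$ are any matrices of norm at most $3$. Then $|B|\le\frac32\|\xi\|^2$, $\|\nabla B\|\le3\|\xi\|$ and $\|\nabla^2B\|\le3$. Since $J\ge1$, we have $\|\nabla\chi\|\le2/(J\|\xi\|)$ and $\|\nabla^2\chi\|\le C/(J\|\xi\|^2)$. Therefore
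\begin{equation}\label{eq:coupling}
\|\nabla(\chi B)\|\le6\|\xi\|\,\mathbf 1\{\|\xi\|<r\}.
\end{equation}
Moreover,
\[
\nabla^2(\chi B)=\chi\nabla^2B+\big(\nabla\chi\nabla B^\top+\nabla B\nabla\chi^\top+B\nabla^2\chi\big).
\]
The bracket has norm at most $C/J$. The first term has norm at most $3$, and its $xx$ and $yy$ blocks are zero.

The smoothness in (i) is thus at most $C+C\sqrt m/J$, which is at most $C\sqrt m/J$ because $J\le\sqrt m$. Taking $W_k=A_k$ shows that $F$ is jointly $C$-smooth. Where $\chi\ne0$ we have $\varrho_r(\xi)=\|\xi\|^2/2\ge|B|/12$. So $F\ge-H\ge-CN$, while $F(0)\le0$. This proves (ii). The clients differ only in the bilinear part, so (iii) follows from \eqref{eq:coupling}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:land}]
\emph{Step 1: the force on a switch.} Write $D_k=\partial H/\partial Z_k$ and $\Gamma_k'=\zeta'(Z_k-2)$. With the conventions $\tau(Z_0)=0$ and $E_{N+1}=0$,
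\begin{align*}
D_k={}&\big[\Phi'(Z_k)-\Gamma_{k-1}\Gamma_k'E_k\big]+\big[\Gamma_{k+1}+\Gamma_{k-1}(1-\Gamma_k)\Psi_k\big]\tau'(Z_k)\\
&+\Gamma_k'\big[\tau(Z_{k-1})+(1-\Gamma_{k+1})E_{k+1}\big].
\end{align*}
We have $0\le\Gamma_k'\le2$, and $\Gamma_k'=0$ unless $Z_k\in[2,3]$. By the choice of $\Phi$, the first bracket is nonnegative everywhere and at least $4$ when $Z_k\in[2,3]$. All other terms are nonnegative. Hence
\begin{equation}\label{eq:force}
D_k\ge4\cdot\mathbf 1\{Z_k\in[2,3]\}+4\big[\Gamma_{k+1}+\Gamma_{k-1}\Psi_k\big]\mathbf 1\{Z_k\in[-1,2)\}\ge0 .
\end{equation}

\emph{Step 2: the switches that are on form a prefix.} Let $\|\nabla F(w)\|\le1/4$. Then
\[
\|\nabla\varrho_{\kappa\sqrt N}(z)\|\le(\kappa-1)\sqrt N+\tfrac14<\kappa\sqrt N,
\]
so this gradient equals $z$. It follows that $z_k=D_k\nabla\varphi_{u_k}(z_k)+e_k$ with $\|e_k\|\le1/4$. Lemma~\ref{lem:read}(a) and (c) give
\begin{equation}\label{eq:switch}
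Z_k\ge D_k-\tfrac34\qquad\text{for every }k.
\end{equation}
Together, \eqref{eq:force} and \eqref{eq:switch} exclude $Z_k<-1$ and $Z_k\in[2,3]$. So each switch is either \emph{off}, with $Z_k\in[-1,2)$ and $\Gamma_k=0$, or \emph{on}, with $Z_k>3$ and $\Gamma_k=1$. If $k$ were off and $k+1$ on, we would have $D_k\ge4$ and then $Z_k>3$, which is impossible.

Suppose now that switch $N$ is off, and let $k$ be the first switch that is off. All later switches are off too. Thus $\Gamma_{l-1}(1-\Gamma_l)$ equals $1$ for $l=k$ and $0$ for $l\ne k$.

\emph{Step 3: the cutoff is inactive.} By Step 2, the only blocks of $\nabla_\xi H$ that can be nonzero are
\[
\nabla_{y_k}H=\nu'(Y_k)\,q_k,\qquad\nabla_{x_k}H=\mu\nabla\varphi_{u_k}(x_k),\qquad\text{where }\mu=\zeta'(X_k-1)\tau(Z_k)\in[0,40].
\]
So $\|\nabla_\xi H\|\le96+40\sqrt5<186$. If $\|\xi\|\ge r$, then \eqref{eq:coupling} gives $\|\nabla_\xi F\|\ge r-186>1/4$. Hence $\|\xi\|<r$, and \eqref{eq:coupling} gives $1/4\ge\|\xi\|-\|\xi\|/2-186$. Thus $\|\xi\|<400$. In particular $\chi=1$ near $\xi$, and $\nu'(Y_k)=96$.

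\emph{Step 4: the answer turns the switch on.} Put $A=A_k/12$, so that $\|A\|\le1/4$. The $y_k$ and $x_k$ blocks of $\nabla F$ give
\[
y_k=96\,q_k+A^\top x_k+e_y,\qquad x_k=\mu\nabla\varphi_{u_k}(x_k)+Ay_k+e_x,
\]
with $\|e_x\|,\|e_y\|\le1/4$. Substituting the first equation into the second,
\[
x_k=\mu\nabla\varphi_{u_k}(x_k)+8\|A_kq_k\|\,u_k+e,\qquad e=AA^\top x_k+Ae_y+e_x .
\]
By \eqref{eq:event}, $8\|A_kq_k\|\ge8\sqrt{0.9}>7$. Let $t=\ip{u_k}{x_k}$. Lemma~\ref{lem:read}(c) gives $t\ge7-\|e\|$ and $\|(x_k)_\perp\|\le\|e\|$. Therefore
\[
\|e\|\le\frac{\|x_k\|+5}{16}\le\frac{|t|+\|e\|+5}{16},\qquad\text{that is,}\qquad\|e\|\le\frac{|t|+5}{15}.
\]
So $t\ge20/3-|t|/15$, which forces $t\ge6$. By Lemma~\ref{lem:read}(a),
\[
X_k\ge t-2\|e\|\ge\frac{13t-10}{15}>2 .
\]
Hence $\Psi_k=1$. Since $\Gamma_{k-1}=1$, \eqref{eq:force} gives $D_k\ge4$, and \eqref{eq:switch} gives $Z_k>3$. This contradicts the choice of $k$.
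\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
By adding queries whose answers are ignored, we may assume that there are exactly $(N-1)P$ rounds, each with $s$ clients making $T$ queries. We append one more round, in which client $1$ queries the output. There are then $Q=(N-1)PsT+1\le2nNT$ queries, indexed by round, position in the cohort and local step. \emph{Phase $k$} consists of the rounds numbered $(k-1)P+1,\dots,kP$. The appended query is the only one in phase $N$.

\emph{Step 1: the event $\mathcal E$.} A $d\times d$ matrix with independent $\mathcal N(0,1/d)$ entries has norm above $2+t$ with probability at most $e^{-dt^2/2}$ \citep[Theorem II.13]{davidson}. This applies to every $S_{j,k}$ and every $A_k$. For fixed $k$, the vectors $S_{j,k}q_k$ are independent $\mathcal N(0,\mathrm{Id}/d)$. Their Gram matrix has mean $\mathrm{Id}$, and its entries have variance at most $2/d$. The last condition in \eqref{eq:event} holds if this matrix is within $0.1$ of $\mathrm{Id}$ in Frobenius norm. By Markov's inequality,
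\begin{equation}\label{eq:bad1}
\PP(\mathcal E^c)\le(m+1)Ne^{-d/2}+200\,m^2N/d .
\end{equation}

\emph{Step 2: a truncated run.} Define $F_i^{[k]}$ as in \eqref{eq:Fi}, but with $X_l$ and $Z_l$ replaced by $0$ in $H$ for all $l\ge k$. If $X_l,Z_l<1$ for all $l\ge k$, then $\Phi(Z_l)=\Gamma_l=\Psi_l=0$ for these $l$. The summands of $H$ with index at least $k$ then add up to $\Gamma_{k-1}\nu(Y_k)$. This has two consequences.
\begin{enumerate}
\item[(T1)] If $X_l,Z_l<1$ at $w$ for all $l\ge k$, then $F_i=F_i^{[k]}$ in a neighborhood of $w$.
\item[(T2)] $F_i^{[k]}$ depends on the random data only through $u_1,\dots,u_{k-1}$, $q_1,\dots,q_k$, and the bilinear part of client $i$.
\end{enumerate}
The \emph{truncated run} uses the same seed and data, but answers the queries of phase $k$ with $F_i^{[k]}$. We analyze this run, and return to the true run at the end.

\emph{Step 3: the contribution of a type that has not seen the question.} Consider a query in phase $k$ and an index $l\ge k$. Call type $j$ \emph{informed} for this query and this $l$ if $l=k$ and a client of type $j$ either makes the query or took part in an earlier round of phase $k$. The number of informed types is at most $1+(P-1)s\le m/2$. Let $v$ be the block $x_l$ or $z_l$ of the query, scaled to unit length, with $v=0$ if the block is zero. We claim that for every $j$,
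\begin{equation}\label{eq:claim}
\EE\Big[\ip v{S_{j,l}q_l}^2\,\mathbf 1\{j\text{ is not informed}\}\Big]\le\frac{2Q+1}{d}.
\end{equation}

Write $S=S_{j,l}$. Call \emph{side information} the seed, all matrices other than $S$, and all $q_{l'}$ with $l'\ne l$. Let $\mathcal G$ be generated by the side information and by the products $Sy_l$ and $S^\top x_l$ at all queries of the phases before $l$. By (T2), the answer to each of those queries is determined by the side information, the query, and its two products. Also by (T2), those phases do not involve $q_l$. So $q_l$ is independent of $(\mathcal G,S)$.

The products amount to at most $2Qd$ linear measurements of $S\in\RR^{d\times d}$. Each is chosen as a function of the side information and of earlier outcomes. Let $\Pi$ be the orthogonal projection onto the span of the measured directions, for the Frobenius inner product. Given $\mathcal G$, both $\Pi$ and $\bar S=\Pi S$ are known, and $S-\bar S$ is a centered Gaussian with covariance $(\mathrm{Id}-\Pi)/d$. This follows by induction on the measurements: given the past, the next direction is fixed, and after it is orthogonalized against the earlier ones, the components of the residual along it and orthogonal to it are independent. Consequently,
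\[
\EE\|\bar S\|_F^2=\EE\|S\|_F^2-\EE\|S-\bar S\|_F^2=\frac{\EE\operatorname{rank}\Pi}{d}\le2Q,
\qquad
\EE\|\bar Sq_l\|^2=\frac{\EE\|\bar S\|_F^2}{d}\le\frac{2Q}d .
\]

Next, $\tilde v=v\,\mathbf 1\{j\text{ is not informed}\}$ is determined by $(\mathcal G,q_l)$. For $k<l$ the query is $\mathcal G$-measurable. In phase $l$, (T2) shows that $(\mathcal G,q_l)$ determines the functions $F_i^{[l]}$ of all clients whose type is not $j$. It therefore determines the cohorts, and the queries of those clients, up to and including the first round of the phase that contains a client of type $j$. These are exactly the queries of phase $l$ for which $j$ is not informed.

Thus, given $(\mathcal G,q_l)$, the variable $\ip{\tilde v}{Sq_l}$ has mean $\ip{\tilde v}{\bar Sq_l}$ and variance at most $1/d$. This proves \eqref{eq:claim}.

\emph{Step 4: the two runs agree.} By \eqref{eq:claim}, Markov's inequality and a union bound, outside an event of probability at most
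\begin{equation}\label{eq:bad2}
2QNm\cdot400m\,(2Q+1)/d,
\end{equation}
we have $|\ip v{S_{j,l}q_l}|\le1/(20\sqrt m)$ for every query, every $l$ at least its phase, both choices of $v$, and every type $j$ that is not informed. Take $d$ so large that \eqref{eq:bad1} and \eqref{eq:bad2} add up to at most $1/2$. A polynomial in $n$, $N$ and $T$ suffices.

Suppose that neither bad event occurs. Apply \eqref{eq:event} to the set of informed types and to $[m]$. This gives
\[
\ip v{u_l}=\frac{\sum_j\ip v{S_{j,l}q_l}}{\sqrt m\,\|A_lq_l\|}\le\frac{\sqrt{0.55}+0.05}{\sqrt{0.9}}<0.84<\frac2{\sqrt5}.
\]
By Lemma~\ref{lem:read}(b), every query of phase $k$ has $X_l,Z_l<1$ for all $l\ge k$. By (T1) and induction over the queries, the true run coincides with the truncated run. Its last query is the output, which therefore has $Z_N<1$.
\end{proof}

The last lemma is used for the upper bound. It adapts the classical doubling argument \citep{zygmund} to layers.

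\begin{lem}\label{lem:zyg}
Let Assumptions~\ref{ass:smooth} and \ref{ass:var} hold, and put $e_i=\nabla f_i-\nabla f$. Let $u$ be supported on layer $\ell$, and put $\rho=\sqrt{\Lb L_\ell}\,\|u\|$. For every $\theta$ and every integer $J\ge0$,
\[
\Big(\frac1n\sum_{i=1}^n\|e_i(\theta+u)-e_i(\theta)\|^2\Big)^{1/2}\le2^{1-J}G+\sqrt2\,J\rho .
\]
\end{lem}

\begin{proof}
If $|\psi|\le a$ and $\psi$ is $\Lambda$-smooth, then $\|\nabla\psi\|^2\le2\Lambda a$ (Landau's inequality). Indeed, with $g=\nabla\psi(v)$, we have $2a\ge\psi(v+g/\Lambda)-\psi(v-g/\Lambda)\ge\|g\|^2/\Lambda$.

The function $\psi(\theta)=f_i(\theta+u)-2f_i(\theta)+f_i(\theta-u)$ satisfies $|\psi|\le L_\ell\|u\|^2$, and it is $4L_{\ell'}$-smooth in each layer $\ell'$. Apply the inequality in each layer and add the results:
\begin{equation}\label{eq:second}
\|\nabla f_i(\theta+u)-2\nabla f_i(\theta)+\nabla f_i(\theta-u)\|^2\le8\Lb L_\ell\|u\|^2=8\rho^2 .
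\end{equation}
Give $e=(e_1,\dots,e_n)$ the norm $\|e\|_*=(\frac1n\sum_i\|e_i\|^2)^{1/2}$. Subtracting the mean over $i$ does not increase this norm. So \eqref{eq:second}, applied at $\theta+tu$ with increment $tu$, gives
\[
\|e(\theta+2tu)-2e(\theta+tu)+e(\theta)\|_*\le\sqrt8\,t\rho\qquad(t>0).
\]
Let $\delta(t)=\|e(\theta+tu)-e(\theta)\|_*/t$. The triangle inequality gives $\delta(t)\le\delta(2t)+\sqrt2\rho$. Hence $\delta(1)\le\delta(2^J)+\sqrt2J\rho$, and $\delta(2^J)\le2G/2^J$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}

\begin{proof}
\emph{Embedding in $\tot$ layers.} The layers can be split into two groups $\mathcal A$ and $\mathcal B$ whose sums $L_{\mathcal A}$ and $L_{\mathcal B}$ of smoothness constants are both at least $\Lb/3$. If some $L_\ell\ge\Lb/3$, take $\mathcal A=\{\ell\}$ and use $L_\ell\le\frac23\Lb$. Otherwise, add layers to $\mathcal A$ until its sum first reaches $\Lb/3$.

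For $m$ and $J$ to be chosen below, put
\[
\Lambda=\frac{C_1\sqrt m}J,\qquad\lambda=\frac{10\eps\Lambda}{\sqrt{\Lb}},\qquad N_*=\frac{J\Lb\Delta}{100\,C_1^2\sqrt m\,\eps^2},\qquad N=\lfloor N_*\rfloor .
\]
For small $c$, the last condition in \eqref{eq:cond} gives $N_*\ge4$, so $N-1\ge N_*/2$. Also $N\le\Lb\Delta/(10C_1\eps)^2$, since $J\le\sqrt m$. Take $d$ as in Lemma~\ref{lem:hide}, and assume that every $p_\ell\ge2Nd$. Let $\tilde\theta^\ell$ be the first $2Nd$ coordinates of $\theta^\ell$ if $\ell\in\mathcal A$, and the first $Nd$ if $\ell\in\mathcal B$. Define
\[
(x,z)=\frac1\lambda\sum_{\ell\in\mathcal A}\sqrt{L_\ell}\,\tilde\theta^\ell,\qquad
y=\frac1\lambda\sum_{\ell\in\mathcal B}\sqrt{L_\ell}\,\tilde\theta^\ell,\qquad
f_i(\theta)=\frac{\lambda^2}\Lambda F_i(x,y,z).
\]
Then $\|\nabla f\|^2=(\lambda/\Lambda)^2\big(L_{\mathcal A}\|\nabla_{(x,z)}F\|^2+L_{\mathcal B}\|\nabla_yF\|^2\big)$, and so
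\begin{equation}\label{eq:scale}
\tfrac{100}3\,\eps^2\|\nabla F\|^2\le\|\nabla f\|^2\le100\,\eps^2\|\nabla F\|^2 .
\end{equation}
The same inequalities relate $f_i$ to $F_i$, and $f_i-f$ to $F_i-F$.

\emph{Admissibility.} Suppose that $\mathcal E$ holds and that
\begin{equation}\label{eq:J}
10\,C_1\sqrt m\,e^J\eps\le G .
\end{equation}
By Lemma~\ref{lem:reg}(i), $f_i$ is $L_\ell$-smooth in layer $\ell$. By (ii), $f$ is jointly smooth with constant $C_1\Lb/\Lambda\le\Lb$, and
\[
f(0)-\inf f\le\frac{\lambda^2}{\Lambda}\,C_1N=\frac{N}{N_*}\,\Delta\le\Delta .
\]
By (iii), \eqref{eq:scale} and \eqref{eq:J}, we have $\|\nabla f_i-\nabla f\|\le G$ and $\|\nabla f_i\|\le10C_1\eps\sqrt N+G\le\sqrt{\Lb\Delta}+G\le M$. The instance is therefore admissible with exact oracles.

\emph{Failure.} The map $\theta\mapsto w$ is linear and does not depend on the random data. So an $(R,s,T)$-algorithm for the $f_i$ gives one for the $F_i$. Let $R\le(N-1)P$, with $P$ as in Lemma~\ref{lem:hide}. By that lemma and Fubini's theorem, there is a realization of the data in $\mathcal E$ for which the output has $Z_N<1$ with probability at least $1/2$ over the seed. For this instance, Lemma~\ref{lem:land} and \eqref{eq:scale} give
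\[
\EE\|\nabla f(\hat\theta)\|^2\ge\frac12\cdot\frac{100}3\cdot\frac1{16}\,\eps^2>\eps^2 .
\]

\emph{Choice of $m$ and $J$.} Let $J_0=\log\big(G/(10C_1\sqrt n\,\eps)\big)$. If $c\le(10eC_1)^{-2}$, then \eqref{eq:cond} gives
\[
J_0\ge\max\Big\{1,\ \frac12\log\frac{G}{\sqrt n\,\eps}\Big\}.
\]
Both of the following choices therefore satisfy $1\le J\le\sqrt m$ and \eqref{eq:J}.
\begin{itemize}
\item Take $m=n$ and $J=\min\{\sqrt n,J_0\}$. Then $P\ge n/(3s)$, and
\[
(N-1)P\ge\frac{\Lb\Delta}{1200\,C_1^2\,\eps^2}\cdot\frac1s\min\Big\{n,\ \sqrt n\log\frac G{\sqrt n\,\eps}\Big\}.
\]
\item Take $m=2$ and $J=1$. Then $P=1$, and $(N-1)P\ge\Lb\Delta/(300\,C_1^2\eps^2)$.
\end{itemize}
If $c\le1/(2400\,C_1^2)$, the larger of these two bounds is at least the right side of \eqref{eq:lower}. Using the corresponding choice completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{th:upper}}

\begin{proof}
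Let $\eta=\eps/3$. Each $\hat g_i$ has variance at most $\eta^2$, and $2^{1-J}G\le\eta$. Put
\[
U_k=\EE\|\nabla f(\theta_k)\|^2,\qquad V_k=\EE\|v_k-\nabla f(\theta_k)\|^2 .
\]
These are finite by Assumption~\ref{ass:grad}. Sums over $k$ run from $0$ to $K-1$.

\emph{Descent.} If layer $\ell$ is drawn at step $k$, Assumption~\ref{ass:smooth} gives
\[
f(\theta_{k+1})\le f(\theta_k)-\frac{\|\nabla_\ell f(\theta_k)\|^2-\|v_k^\ell-\nabla_\ell f(\theta_k)\|^2}{2L_\ell}.
\]
Averaging over $\ell$, taking expectations and summing over $k$, we obtain
\begin{equation}\label{eq:descent}
\sum_kU_k\le2\Lb\Delta+\sum_kV_k .
\end{equation}

\emph{Estimation error.} If $P$ divides $k$, then $V_k\le\eta^2$. Otherwise, condition on everything up to the choice of $\theta_k$, and let $\ell$ be the layer drawn at step $k-1$. The increment $v_k-v_{k-1}$ has mean $\nabla f(\theta_k)-\nabla f(\theta_{k-1})$. Its variance is at most
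\[
\frac1b\Big(2\eta^2+\frac1n\sum_i\|e_i(\theta_k)-e_i(\theta_{k-1})\|^2\Big)\le\frac{4\eta^2+4J^2\rho^2}b,\qquad\rho^2=\frac{\Lb}{L_\ell}\|v_{k-1}^\ell\|^2,
\]
where we used Lemma~\ref{lem:zyg}. By the law of $\ell$, $\EE\rho^2=\EE\|v_{k-1}\|^2\le2U_{k-1}+2V_{k-1}$. Hence
\[
V_k\le V_{k-1}+\frac{4\eta^2+8J^2(U_{k-1}+V_{k-1})}b .
\]
When we unroll this recursion within a period, each increment enters at most $P-1\le b/(32J^2)$ of the $V_k$. Therefore
\[
\sum_kV_k\le\frac98K\eta^2+\frac14\sum_k(U_k+V_k),\qquad\text{so}\qquad\sum_kV_k\le\frac32K\eta^2+\frac13\sum_kU_k .
\]
Together with \eqref{eq:descent}, this yields
\[
\EE\|\nabla f(\hat\theta)\|^2=\frac1K\sum_kU_k\le\frac{3\Lb\Delta}K+\frac94\eta^2\le\eps^2 .
\]

\emph{Rounds.} We have $n/P\le32b$. This is clear if $b=n$, and otherwise $n/P\le32nJ^2/b\le32b$. The number of rounds is at most
\[
\Big\lceil\frac KP\Big\rceil\Big\lceil\frac ns\Big\rceil+K\Big\lceil\frac bs\Big\rceil
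\le\Big(\frac KP+1\Big)\frac{2n}s+K\Big(1+\frac bs\Big)
\le\frac{2n}s+K\Big(1+\frac{65b}s\Big).
\]
A chosen client makes at most $2T_0$ queries in a round.
\end{proof}

\end{document}
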